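# When Citations Suffice: A Tight Resource Augmentation Bound for Deterrence in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that policies fraud sees only the offenders it catches, and offenders may answer enforcement in one place by moving to another. The resource augmentation guarantees of Jalota, Ostrovsky and Pavone for this problem require known user types, users who stay in place, and a budget or nested quotas.

We give a guarantee that needs none of these assumptions. Our rule raises inspection effort where citations were written and projects back onto the feasible set, which may be any compact convex set that allows every location to be inspected. With $\alpha>1$ times the resources, its total harm is, with high probability, within a factor arbitrarily close to $\alpha/(\alpha-1)$ of the best strategy in hindsight, plus a term that does not grow with time. The users may be chosen by an adaptive adversary. We assume that they commit only offenses that are profitable on the day, that the daily harm at each location is bounded, and that a citation reveals the offense and its harm. The benchmark charges each user for their most harmful profitable offense. It equals the Stackelberg optimum if users are immobile, if their harm does not depend on which offense they choose, or if the game is zero-sum.

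The ratio is optimal for every $\alpha$. When users break ties adversarially, improving on it takes exponentially many days, even with a single budget and unlimited computation. When quotas overlap or offenses span several locations, improving on it is NP-hard even if all users are known.

## 1 Introduction

Inspections deter fraud only where they are frequent enough to make it unprofitable, and no agency can inspect that frequently everywhere. Jalota, Ostrovsky and Pavone [1] model the resulting allocation problem as a security game between an administrator and many users. They show that the optimal allocation is NP-hard to compute, and that a greedy algorithm with one more officer does at least as well.

Their result follows the theorem of Bulow and Klemperer [2], with an important difference. In an auction, the extra bidder replaces *knowledge* of the bidders. In [1], the extra officer replaces *computation*, and the algorithm must still be told how many users each inspection rate would deter. This information is scarce: the case study in [1] fits each response curve to a single data point. The analysis also needs users to stay at one location and quotas to be nested. Learning the users and handling further constraints are both listed there as open directions.

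We ask what extra resources can guarantee to an administrator who has no model of the users and sees only its own citations.

### 1.1 Examples

*Parking.* A driver without a permit can choose among several lots. The operator loses the permit fee wherever the driver parks, and recovers it only if every such lot is patrolled often enough.

*Fare evasion.* A passenger without a ticket chooses a route, and the expected fine adds up along the route [3]. Inspectors follow schedules, which ties together the inspection rates of different links.

*Environmental inspections.* Facilities cannot move, but inspections may be capped both by region and by industry, so the quotas overlap. Violations at uninspected facilities go unrecorded.

### 1.2 Our Contributions

Our main result (Theorem 1) concerns an algorithm that we call *Citation-Response*. It stores one number per location and estimates no user types. Suppose that users commit only profitable offenses, that daily harm per location is bounded, and that citations reveal offenses and their harms. With $\alpha$ times the benchmark's resources, the algorithm satisfies, with high probability and for all horizons at once,
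$$\Big(1-\frac1\alpha-5\epsilon\Big)\,\mathrm{ALG}\le \mathrm{OPT}+B .$$
Here ALG is its total harm, $\epsilon$ is a step size, and $B$ depends neither on the horizon nor on the number of user types. For *aligned* users (Section 3.3), OPT is the harm of the optimal Stackelberg commitment in hindsight. Aligned users include those of [1] and of the three examples above.

Section 5 shows that this guarantee is tight in several senses.

- A ratio below $\alpha/(\alpha-1)$ requires an additive term exponential in the number $n$ of locations. This holds for a single budget, independent and identically distributed users who break ties adversarially, and an administrator who sees every offense (Theorem 2).
- For a budget $R$, unit harms and fixed $\alpha,\epsilon$, the order $n^2/R$ of $B$ is optimal up to a logarithm (Proposition 1).
- A smaller ratio is NP-hard even with full knowledge of the users, both in the model of [1] with overlapping quotas and with a single budget when users choose routes (Theorem 3).
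- Without alignment, any constant ratio against the Stackelberg optimum is NP-hard, whatever the resources (Proposition 2).

Thus, in the settings of Theorem 3 and unless P = NP, knowing every user gives no efficient algorithm a better worst-case ratio than citations give in the long run. Section 6 obtains the same ratio through a contract with self-interested, price-taking officers.

Our results concern harm, the quantity minimized in the payoff program of [1], and not revenue. For known, immobile users under a single budget, the one-extra-officer guarantee of [1] remains the stronger one.

## 2 Related Literature

Security games are surveyed in [4]. When attackers of many types choose among targets, the optimal commitment is strongly NP-hard to compute [5]. The guarantees of [1] avoid this choice by fixing each user's location.

Work on learning in these games has mostly treated a single unknown attacker [6, 7], or many attackers from a known finite list of types [8, 9]. For unknown types in general Stackelberg games, Bollini et al. [10] show that observing actions alone can force regret exponential in the bit length of the payoffs. Their positive result requires types to be revealed. These papers compete with an equally equipped benchmark and observe every attack. We use extra resources, allow arbitrarily many unknown types, and observe only the offenses that are caught.

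The ratio $\alpha/(\alpha-1)$ has the form of the Sleator–Tarjan bound for paging [11]. It also arises from threshold rounding of convex relaxations, as in Hayrapetyan et al. [12]. The closest result is the bicriteria algorithm of Xie and Ahmed [13] for chance-constrained covering, whose scaling argument gives this trade-off when the data are known. The offline ratio is therefore not our contribution. We show that it can be attained from citations alone, against an adaptive adversary, and that it cannot be improved.

Our algorithm is a form of mirror descent [14]. Its potential $\sum_l1/x_l$ has been used for adaptive importance sampling [15]. The inequality it maintains is an online version of proportional fairness [16], and our use of that inequality resembles the proof that proportionally fair outcomes lie in the core [17]. Ensign et al. [18] analyze the feedback loops that arise when patrols follow discovered crime, with crime rates that do not respond to patrols. Our contract addresses the conflict between maximizing successful searches and minimizing crime [19]. It applies to rewards the probability multiplier associated with Becker's theory of fines [20].

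## 3 Model and Preliminaries

### 3.1 Parameters of the Security Game

There is a set $L$ of $n$ locations. An *effort vector* $x\in\mathbb R^n_{\ge0}$ describes how heavily each is inspected. The benchmark may use any vector in a compact convex set $\Omega\subseteq\mathbb R^n_{\ge0}$, which contains a strictly positive vector. An administrator with $\alpha$ times the resources may use any vector in $\alpha\Omega$.

An *offense* is a nonempty set $a\subseteq L$, and its *exposure* is $x(a)=\sum_{l\in a}x_l$. Each user $i$ has a finite menu of offenses. Committing $a$ at exposure $e$ gives the user utility $U_i(a,e)$ and causes harm $h_i(a,e)\ge0$. Both are arbitrary nonincreasing functions of $e$. Abstaining gives zero utility and causes no harm. An offense is *profitable* if its utility is positive.

### 3.2 Strategies and Feedback

On day $t$, the administrator announces $x^t\in\alpha\Omega$. Finitely many users then arrive, and each abstains or commits one profitable offense. The users and their choices may depend on $x^t$ and on the whole past. For an offender $i$, write $a_i$ for the offense, $e_i=x^t(a_i)$ for its exposure and $h_i=h_i(a_i,e_i)$ for its harm. We assume a known bound $H$ with
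$$\sum_{i:\,l\in a_i}h_i\le H\qquad\text{for every location } l\text{ and every day.}$$

The inspections are drawn last. Each offense produces a random *citation weight* $Z_i\in[0,\kappa]$, where $\kappa$ is known. Its mean, given everything before the draw, is $e_i$. The weights may be arbitrarily correlated. The administrator learns $(a_i,h_i,Z_i)$ if $Z_i>0$, and learns nothing about any other user. Two cases are of most interest.

*Coverage model.* Offenses are single locations, and $\Omega\subseteq[0,1]^n$ is defined by a budget $R$ and any upper and lower quotas. Effort $x$ is carried out by inspecting $l$ with probability $\sigma_l=\min\{1,x_l\}$, and utilities and harms depend on $\sigma_l$. These probabilities meet the lower quotas, and they meet the budget and upper quotas multiplied by $\alpha$. We set $Z_i=\max\{1,x_l\}$ if the offender's location $l$ is inspected and $Z_i=0$ otherwise, so $\kappa=\alpha$. The game of [1] is the case in which each user has one location, utility $(1-\sigma_l)d-\sigma_lk$ and harm $(1-\sigma_l)p$.

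*Route model.* Here $x_l$ is the expected number of inspections at $l$, and $\Omega$ is generated by randomizing over patrol schedules. Every inspection that an offender meets produces a citation and a fine. The weight $Z_i$ is the number of these citations.

### 3.3 Administrator Objective

Let
$$f_i(z)=\max\{h_i(a,z(a)):\ a\text{ is profitable for } i\text{ under } z\},$$
with $f_i(z)=0$ if there is no such offense. In that case we say that $z$ *deters* $i$. For an interval $I$ of days, $\mathrm{ALG}(I)$ is the total harm of the offenses committed, and
$$\mathrm{OPT}(I)=\inf_{z\in\Omega}\ \sum_{i\text{ arriving in } I}f_i(z).$$

**Definition 1 (Alignment).** User $i$ is *aligned* if, under every $z$, each utility-maximizing profitable offense has harm $f_i(z)$.

When all users are aligned, OPT is the harm of the optimal Stackelberg commitment, with indifferent users abstaining as in [1]. A user is aligned in each of these cases:

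1. the user has a single offense;
2. the harm is one constant for all of the user's offenses;
3. the harm is a nondecreasing function of the user's utility, as in a zero-sum game.

More generally, if the harms of each user's profitable offenses always lie within a factor $\Delta$ of each other, then OPT is at most $\Delta$ times the Stackelberg optimum.

## 4 Harm Minimization with Unknown Users

### 4.1 The Citation-Response Algorithm

Let $\psi(x)=\sum_l1/x_l$. Let $\bar x$ minimize $\psi$ over $\alpha\Omega$, and put $\Psi=\psi(\bar x)$. The algorithm reserves a share $\epsilon$ of its effort for $\bar x$, so it works in the set
$$X=(1-\epsilon)\alpha\Omega+\epsilon\bar x\ \subseteq\ \alpha\Omega .$$

> **Algorithm 1: Citation-Response.** Start at $x^1=\bar x$. On each day $t$:
>
> 1. Deploy $x^t$ and collect the citations.
> 2. Score each location: $\displaystyle s_l=\frac1{\kappa H}\sum_{i:\,l\in a_i}h_iZ_i\Big(\frac{x^t_l}{e_i}\Big)^2$.
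> 3. Raise its effort: $y_l=(1+\epsilon s_l)\,x^t_l$.
> 4. Restore feasibility: $\displaystyle x^{t+1}=\arg\min_{x\in X}\sum_l\Big(\frac1{x_l}+\frac{x_l}{y_l^2}\Big)$.

For single-location offenses, the score is simply a harm-weighted count of the day's citations. Step 4 is a separable convex program, which we assume is solved exactly. Under a single budget its solution is $(y_l^{-2}+\nu)^{-1/2}$, clipped to the coordinate bounds of $X$, with the multiplier $\nu\ge0$ found by bisection.

Informally, step 4 then reduces $x_l$ at a rate proportional to $x_l^3$, while step 3 raises it at a rate proportional to $s_lx_l$. The two balance when effort is proportional to the square root of the citation rate. This is also when effort is proportional to the actual harm, caught or not.

### 4.2 Resource Augmentation Guarantee

**Theorem 1 (Guarantee of Citation-Response).** *Consider the model of Section 3. Let $\alpha>1$, $0<\epsilon<\frac15(1-\frac1\alpha)$ and $\delta\in(0,1)$, and fix a day $t_0$. With probability at least $1-\delta$, every interval $I=[t_0,T]$ satisfies*
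$$\Big(1-\frac1\alpha-5\epsilon\Big)\mathrm{ALG}(I)\ \le\ \mathrm{OPT}(I)+\frac{\kappa H\Psi}{\alpha\epsilon^3}\Big(1+2\ln\frac{n+1}{\delta}\Big).$$

*Proof (Sketch).* If a user offends at exposure $e$, the benchmark can reduce the harm charged for that user only by giving the same offense a higher exposure. So it suffices to bound the harm of offenses on which the benchmark's exposure exceeds the algorithm's. A potential argument shows that the ratio of the two exposures has harm-weighted average at most about $1/\alpha$. By Markov's inequality, such offenses carry at most about a $1/\alpha$ share of the harm. ∎

The complete proof is in Appendix A.1. In the coverage model with only a budget $R\le n$, the factor $\kappa\Psi/\alpha$ equals $n^2/(\alpha R)$. For general $\Omega$, we have $\Psi\le n^2/\alpha$ whenever each location can receive one unit of effort.

The algorithm does not know $t_0$. A union bound over starting days therefore gives the same ratio against a benchmark that changes its strategy $m$ times in $T$ days. The additive term is then paid $m+1$ times, with $\delta/T$ in place of $\delta$.

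The payoff in [1] is the total value at stake minus the harm. If the benchmark secures a fraction $\phi$ of that value, the algorithm secures in the long run nearly $(\alpha\phi-1)/(\alpha-1)$. For example, if the benchmark secures 98%, then twice the resources secure nearly 96%, under any quotas and with no model of the users.

## 5 Optimality of the Guarantee

### 5.1 Lower Bounds for Learning

Both results in this subsection use the coverage model with only a budget. One user arrives each day, and every offense has harm 1, so all users are aligned.

**Theorem 2 (A Better Ratio Takes Exponentially Long).** *Fix $\alpha>1$ and $1\le c<\alpha/(\alpha-1)$. There is $\gamma>0$ such that the following holds for all large $n$, all $0<R\le n/(2\alpha)$ and all $T\le e^{\gamma n}$. For every randomized algorithm with daily budget $\alpha R$, even one that sees the location of every offense, there are a distribution over utility-maximizing users and a rule for breaking ties between offenses such that, with users drawn independently for $T$ days,*
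$$\mathbb E[\mathrm{ALG}]\ge c\,\mathbb E[\mathrm{OPT}]+\gamma T .$$

*Proof (Sketch).* Almost a $1/\alpha$ fraction of the users can be deterred by covering a hidden set of locations. The others cannot be deterred. They spread their offenses so that the overall pattern reveals nothing about the hidden set. ∎

**Proposition 1 (Necessity of the Additive Term).** *Let $n\ge4\alpha\max\{R,1\}$. For every algorithm with daily budget $\alpha R$ that sees only citations, there is a fixed sequence of immobile users with $\mathrm{OPT}=0$ and $\mathbb E[\mathrm{ALG}]\ge n^2/(128\alpha^2R)$.*

Both are proved in Appendix A.2.

### 5.2 NP-Hardness with Known Users

We now consider a single day and give the administrator the full list of utility-maximizing users.

**Theorem 3 (NP-Hardness of a Better Ratio).** *Fix $\alpha>1$ and $1\le c<\alpha/(\alpha-1)$. In each of the following settings, it is NP-hard to find a strategy that uses $\alpha$ times the resources and has harm at most $c\cdot\mathrm{OPT}$:*

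*(a) the game of [1], with one immobile user per location and overlapping upper quotas;*

*(b) the route model with a single budget, where each user's harm is a constant.*

*Proof (Sketch).* Both reductions create the same gap. Either the benchmark can remove almost a $1/\alpha$ fraction of the harm, or $\alpha$ times its resources can remove almost none. Part (a) follows from a theorem of Guruswami and Lee [21] on hypergraph coloring. Part (b) is a reduction from Label Cover. There, effort that does not follow a consistent labeling gives nearly every user a route with too little exposure. ∎

The complete proof is in Appendix A.3.

### 5.3 The Role of Alignment

If users are not aligned, an informed administrator may leave a location unguarded in order to draw them away from a more damaging one. Extra resources do not make this easier to plan.

**Proposition 2 (Hardness without Alignment).** *Consider the coverage model with known, utility-maximizing users who need not be aligned. Approximating the minimum harm within any constant factor is NP-hard, even when every $\sigma\in[0,1]^n$ is feasible.*

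The proof, in Appendix A.4, adapts a gadget of [5].

## 6 Extension: Contracts for Self-Interested Officers

Jalota et al. [1] also ask what happens when officers maximize their own revenue. We study a price-taking version in the route model. A fixed finite population of users faces a continuum of officers, each of whom picks the best-paid patrol while taking aggregate effort and the offenses as given.

A flat payment per citation can be arbitrarily bad. Put two undeterrable users at one location, and put one user who is deterred by effort $R/n$ at each other location. Give all users harm 1, and let each patrol visit one location. Every officer goes to the first location, so the harm is $n+1$ for every $\alpha$, while $\mathrm{OPT}=2$.

Consider instead the contract that pays $h/e$ for citing an offense of harm $h$ and exposure $e$. Let $y_{ia}$ be the probability that user $i$ commits $a$, and let $w_a=\sum_iy_{ia}h_i(a,x(a))$. A pair $(x,y)$ with $x\in\alpha\Omega$ is an *equilibrium* if:

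- each user randomizes over utility-maximizing choices, counting abstention as a choice;
- $x(a)>0$ whenever $w_a>0$;
- $z=x$ maximizes the expected pay $\sum_{a:\,w_a>0}w_a\,z(a)/x(a)$ over $z\in\alpha\Omega$.

**Theorem 4 (Guarantee of the Contract).** *Let $\alpha>1$. Suppose that utilities and harms are continuous in the exposure, and that utilities are strictly decreasing. Then an equilibrium exists, and every equilibrium has expected harm at most $\frac{\alpha}{\alpha-1}\mathrm{OPT}$.*

The proof is in Appendix A.5.

## 7 Conclusion and Future Work

For aligned users, $\alpha$ times the resources and a record of citations suffice to approach the ratio $\alpha/(\alpha-1)$ against the optimal commitment. In general, neither subexponential learning time nor efficient computation with full information gives a better ratio.

Several questions remain. Theorem 2 uses adversarial tie-breaking, and we do not know whether it holds for independent users with unique best responses. Our users never commit unprofitable offenses to mislead the algorithm, though a patient organization might. Finally, it would be useful to have a guarantee when a citation reveals only where the offender was stopped, and not the whole route.

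## Appendix A: Proofs

### A.1 Proof of Theorem 1

Put $K=\kappa H\Psi$. For the offenders of day $t$, define
$$g^t_l=\sum_{i:\,l\in a_i}\frac{h_i}{e_i},\qquad \hat g^t_l=\sum_{i:\,l\in a_i}\frac{h_iZ_i}{e_i^2}=\frac{\kappa H s_l}{(x^t_l)^2}.$$
The exposures are positive, because $x\ge\epsilon\bar x>0$ on $X$. Given everything before the inspections of day $t$, the mean of $\hat g^t$ is $g^t$. For any $z$ we have $\langle g^t,z\rangle=\sum_ih_i\,z(a_i)/e_i$. In particular, $\langle g^t,x^t\rangle$ is the harm on day $t$.

Since $x_l^t\le e_i$ for $l\in a_i$, every score $s_l$ lies in $[0,1]$. We also have
$$\sum_l\frac1{u_l}\le\frac\Psi\epsilon\qquad\text{and}\qquad\sum_l\frac{u_l}{\bar x_l^2}\le\Psi\qquad\text{for all }u\in X.\tag{1}$$
The first bound follows from $u\ge\epsilon\bar x$. The second is the optimality condition $\langle\nabla\psi(\bar x),u-\bar x\rangle\ge0$.

We use three lemmas. All sums over $t$ range over $I=[t_0,T]$.

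**Lemma 1 (Charging).** *For every $z\ge0$, $\ \mathrm{ALG}(I)\le\sum_if_i(z)+\sum_t\langle g^t,z\rangle$.*

*Proof.* Consider an offender $i$. If $z(a_i)<e_i$, then by monotonicity $a_i$ is profitable under $z$ and causes harm at least $h_i$, so $h_i\le f_i(z)$. Otherwise $h_i\le h_i\,z(a_i)/e_i$. Sum over the offenders. ∎

**Lemma 2 (Potential).** *In every realization, and for every $u\in X$,*
$$(1-2\epsilon)\sum_t\langle\hat g^t,u\rangle\le\sum_t\langle\hat g^t,x^t\rangle+K/\epsilon^3 .$$

*Proof.* The Bregman divergence of $\psi$ is
$$D(u,x)=\sum_l\Big(\frac1{u_l}-\frac2{x_l}+\frac{u_l}{x_l^2}\Big)\ge0 .$$
For $u,x\in X$, the bounds (1) and $x\ge\epsilon\bar x$ give $D(u,x)\le\Psi/\epsilon+\Psi/\epsilon^2\le2\Psi/\epsilon^2$.

For $v\in[0,\epsilon]$ we have
$$1-(1+v)^{-1}\le v,\qquad 1-(1+v)^{-2}\ge2v-3v^2\ge2(1-2\epsilon)v .$$
Applying these with $v=\epsilon s_l$ shows that step 3 satisfies
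$$D(u,y)-D(u,x^t)\le\sum_l\Big(\frac{2\epsilon s_l}{x^t_l}-\frac{2(1-2\epsilon)\epsilon s_lu_l}{(x^t_l)^2}\Big)=\frac{2\epsilon}{\kappa H}\Big(\langle\hat g^t,x^t\rangle-(1-2\epsilon)\langle\hat g^t,u\rangle\Big).$$

Step 4 minimizes $D(\cdot,y)$ over the convex set $X$. Its optimality condition gives
$$D(u,y)-D(u,x^{t+1})-D(x^{t+1},y)=\langle\nabla\psi(x^{t+1})-\nabla\psi(y),\,u-x^{t+1}\rangle\ge0 ,$$
so $D(u,x^{t+1})\le D(u,y)$. Sum over $t$, and use $D(u,x^{T+1})\ge0$ and $D(u,x^{t_0})\le2\Psi/\epsilon^2$. ∎

**Lemma 3 (Standard Concentration Bound).** *Let $Y_t\in[0,b]$ be an adapted sequence with conditional means $\mu_t$, and let $\lambda>0$. Each of the following holds for all $T$ simultaneously, with probability at least $1-e^{-\lambda}$:*
$$(1-\epsilon)\sum_t\mu_t\le\sum_tY_t+\frac{b\lambda}\epsilon,\qquad\qquad\sum_tY_t\le(1+\epsilon)\sum_t\mu_t+\frac{b\lambda}\epsilon .$$

*Proof.* For $v\in[0,1]$ we have $e^{-\epsilon v}\le1-(1-\epsilon)\epsilon v$ and $e^{\epsilon v}\le1+(1+\epsilon)\epsilon v$. Hence
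$$\exp\Big(\frac\epsilon b\sum_t\big((1-\epsilon)\mu_t-Y_t\big)\Big)\quad\text{and}\quad\exp\Big(\frac\epsilon b\sum_t\big(Y_t-(1+\epsilon)\mu_t\big)\Big)$$
are nonnegative supermartingales starting at 1. By Ville's inequality, each ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$. ∎

**Completing the proof.** Let $\lambda=\ln((n+1)/\delta)$. Apply the first bound of Lemma 3 to each of the $n$ sequences $\hat g^t_l$, with $b=\kappa H/(\epsilon\bar x_l)^2$. Apply the second to $\langle\hat g^t,x^t\rangle$, which is at most $\kappa H\sum_l1/x^t_l\le K/\epsilon$. With probability at least $1-\delta$, all $n+1$ bounds hold for every $T$.

On this event, take any $u\in X$, multiply the bound for location $l$ by $u_l$, and sum over $l$. Using (1), we obtain
$$(1-\epsilon)\sum_t\langle g^t,u\rangle\le\sum_t\langle\hat g^t,u\rangle+\frac{K\lambda}{\epsilon^3}.$$
The remaining bound reads
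$$\sum_t\langle\hat g^t,x^t\rangle\le(1+\epsilon)\mathrm{ALG}(I)+\frac{K\lambda}{\epsilon^2}.$$

For $z\in\Omega$, choose $u=(1-\epsilon)\alpha z+\epsilon\bar x\ge(1-\epsilon)\alpha z$. Since $(1-2\epsilon)(1-\epsilon)^2\ge1-4\epsilon$, the last two displays and Lemma 2 give
$$(1-4\epsilon)\,\alpha\sum_t\langle g^t,z\rangle\le(1+\epsilon)\mathrm{ALG}(I)+\frac{K(1+2\lambda)}{\epsilon^3}.$$
Lemma 1 now yields
$$\Big(1-4\epsilon-\frac{1+\epsilon}\alpha\Big)\mathrm{ALG}(I)\le\sum_if_i(z)+\frac{K(1+2\lambda)}{\alpha\epsilon^3}.$$
The coefficient on the left is at least $1-1/\alpha-5\epsilon$. The event does not depend on $z$, so we may take the infimum over $z\in\Omega$. ∎

### A.2 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Choose constants $0<\pi<\rho<\rho'<1/\alpha$ with $c(1-\pi)<1$ and $\rho'\ge1/(2\alpha)$. Put $\tau=R/(\rho'n)\le1$. Draw a hidden set $S$ that contains each location independently with probability $\rho$. Given $S$, each day's user is of one of two kinds.

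- With probability $\pi$, the user can offend at any $l\in S$, with utility $(\tau-\sigma_l)/E_l$. The $E_l$ are independent standard exponential variables, drawn as part of the user's type.
- Otherwise, the user can offend anywhere, with utility 1 whatever the coverage.

If $|S|\le\rho'n$, the benchmark can give coverage $\tau$ to all of $S$ and deter every user of the first kind. This event has probability $1-o(1)$, so $\mathbb E[\mathrm{OPT}]\le(1-\pi+o(1))T$.

For a coverage vector $\sigma$ of total at most $\alpha R$, let $w_l=\max\{\tau-\sigma_l,0\}$. Then $w(L)\ge(1-\alpha\rho')n\tau>0$. Call $\sigma$ *typical* if $w(S)\ge\pi w(L)$. For a fixed $\sigma$, Hoeffding's inequality and $w_l\le\tau$ give
$$\Pr_S[\sigma\text{ is not typical}]\le e^{-\gamma'n},\qquad\gamma'=2(\rho-\pi)^2(1-\alpha\rho')^2 .$$

At a typical $\sigma$, a user of the first kind picks the location minimizing $E_l/w_l$, which is $l\in S$ with probability $w_l/w(S)$. Let a user of the second kind break the tie by picking $l$ with probability
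$$\frac1{1-\pi}\Big(\frac{w_l}{w(L)}-\pi\,\mathbf 1[l\in S]\,\frac{w_l}{w(S)}\Big).$$
These numbers sum to one, and they are nonnegative because $\sigma$ is typical. At other coverage vectors, ties are broken arbitrarily. Thus at a typical $\sigma$ an offense always occurs, and its location has distribution $w/w(L)$.

Consider a reference process in which the algorithm sees, every day, one offense drawn from $w/w(L)$. This process is independent of $S$. So all its $T$ coverage vectors are typical with probability at least $1-Te^{-\gamma'n}$. The real process can be coupled to agree with it until the first atypical vector. For $T\le e^{\gamma'n/2}$, it follows that $\mathbb E[\mathrm{ALG}]\ge(1-o(1))T$.

Therefore $\mathbb E[\mathrm{ALG}-c\,\mathrm{OPT}]\ge(1-c(1-\pi)-o(1))T$. Fix a set $S$ that attains this average, and take $\gamma=\frac12\min\{\gamma',\,1-c(1-\pi)\}$. ∎

**Proof of Proposition 1.** Put $\tau=4\alpha R/n\le1$. Use $m=\lfloor n/(4\alpha)\rfloor$ phases of $d=\lfloor1/\tau\rfloor$ days each. For each phase draw an independent uniform location $l$. On every day of that phase, one user arrives at $l$ with utility $\tau-\sigma_l$. Since $m\tau\le R$, we have $\mathrm{OPT}=0$.

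Condition on the history before a phase. Simulate the algorithm through the phase, drawing its inspections but giving it no citations. The simulation is independent of $l$, and the real run agrees with it unless it inspects $l$. It makes at most $d\alpha R\le n/4$ inspections in expectation, so it inspects $l$ with probability at most $1/4$.

On any given day, the simulation gives coverage at least $\tau$ to at most $n/4$ locations. So the real user offends on that day with probability at least $1/2$. The expected harm is at least $md/2\ge n^2/(128\alpha^2R)$, and some fixed sequence attains this average. ∎

### A.3 Proof of Theorem 3

**Part (a).** Guruswami and Lee [21] prove that for all integers $Q,q\ge2$ and all $\tau>0$, it is NP-hard to distinguish the following cases for a $Qq$-uniform hypergraph on $n$ vertices.

- *Yes:* some $q$-coloring gives every hyperedge at least $Q-1$ vertices of each color.
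- *No:* every set of at least $\tau n$ vertices contains a hyperedge.

Choose positive integers $j,q$ with $j/q<1/\alpha$ and $c(1-j/q)<1$. Then choose $Q\ge2$ with $\alpha(jQ+q-j)<Qq$, and a rational $\tau\in(0,1)$ with $(1-\tau)^2>c(1-j/q)$.

Make each vertex a location with one user, and set $d=\tau$, $k=1-\tau$ and $p=1/n$. The user at $l$ is deterred exactly when $\sigma_l\ge\tau$. Give each hyperedge the upper quota $\tau(jQ+q-j)$, and set $R=n$.

In the Yes case, put coverage $\tau$ on the $j$ largest color classes and zero elsewhere. A hyperedge contains at most $Qq-(q-j)(Q-1)=jQ+q-j$ of these vertices. So the quotas hold, and $\mathrm{OPT}\le1-j/q$.

In the No case, even $\alpha$ times the quota cannot give coverage $\tau$ to a whole hyperedge. So fewer than $\tau n$ users are deterred. Each remaining user causes harm at least $(1-\tau)/n$, and the total is at least $(1-\tau)^2>c(1-j/q)$. An algorithm with ratio $c$ would distinguish the two cases.

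**Part (b).** A Label Cover instance consists of a biregular bipartite graph with sides $\mathcal U,\mathcal V$, label sets $\Gamma$ for $\mathcal U$ and $\Sigma$ for $\mathcal V$, and a map $\pi_{uv}:\Sigma\to\Gamma$ on each edge. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $v$ to that of $u$. For every $\gamma>0$, with label sets of constant size, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges. This follows from the PCP theorem and parallel repetition [22, 23].

The reduction pads each vertex with independent vertices, in the spirit of [24]. It then applies a concentration test of the kind used for halfspaces in [25].

*Construction.* Choose a rational $\rho\in(0,1/\alpha)$ with $c(1-\rho)<1$, and choose $b\in(\alpha,1/\rho)$. Put $\mu=1-\alpha/b$. Choose an integer $r$ and $\gamma>0$ such that
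$$\eta:=\frac1{r\mu^2}+\frac{b^2\gamma}{(1-\rho b)^2\mu^2}<1-c(1-\rho).$$
The locations are the pairs $(w,\xi)\in\mathcal V^r\times\Sigma^r$, and $\Omega=\{x\ge0:\sum_lx_l\le1\}$. Let $N=|\mathcal V|^r$.

For each $u\in\mathcal U$ and $B\subseteq\Gamma$, there is a user with harm $\rho^{|B|}(1-\rho)^{|\Gamma|-|B|}/|\mathcal U|$. The harms form a probability distribution, under which $u$ is uniform and $B$ contains each label independently with probability $\rho$. For each $w\in\mathcal V^r$ and $j\in[r]$ with $w_j$ adjacent to $u$, user $(u,B)$ has the offense
$$a=\{(w,\xi):\ \pi_{uw_j}(\xi_j)\in B\},$$
with utility $1/N-x(a)$. If one of these sets is empty, the user can never be deterred. We represent such a user by a single nonempty offense of utility $\alpha+1-e$. The construction has polynomial size.

*Yes case.* For each $w$, put effort $1/N$ on $(w,\xi)$, where $\xi$ lists the labels of $w$ in a satisfying labeling. User $(u,B)$ is deterred whenever $B$ contains the label of $u$. Hence $\mathrm{OPT}\le1-\rho$.

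*No case.* Let $x\in\alpha\Omega$. Call $w$ *light* if $N\sum_\xi x_{w,\xi}\le b$, and let $\chi(w)$ be the indicator of this event. For uniform $w$, Markov's inequality gives $\mathbb E\chi\ge\mu$.

Let $\chi_j(v)=\mathbb E[\chi(w)\mid w_j=v]$. The functions $\chi_j(w_j)-\mathbb E\chi$ are the projections of $\chi-\mathbb E\chi$ onto mutually orthogonal subspaces. So $\sum_j\operatorname{Var}\chi_j\le\operatorname{Var}\chi\le1/4$.

For a fixed $u$, let $\mathbb E^u$ denote expectation over a uniform neighbor $v$, a uniform $j$, and a uniform $w$ with $w_j=v$. Put $q(u)=\mathbb E^u\chi(w)$. For uniform $u$, biregularity and Jensen's inequality give
$$\mathbb Eq=\mathbb E\chi\ge\mu,\qquad\operatorname{Var}q\le\frac1r\sum_j\operatorname{Var}\chi_j\le\frac1{4r}.$$
By Chebyshev's inequality,
$$\Pr_u[q(u)<\mu/2]\le\frac1{r\mu^2}.\tag{2}$$

For $\ell\in\Gamma$, define
$$y_u(\ell)=\mathbb E^u\Big[\chi(w)\,N\sum_{\xi:\ \pi_{uw_j}(\xi_j)=\ell}x_{w,\xi}\Big],\qquad M_u=\max_\ell y_u(\ell).$$
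Then $\sum_\ell y_u(\ell)\le b\,q(u)\le b$. If user $(u,B)$ is deterred, each of the user's offenses has exposure at least $1/N$, so $\sum_{\ell\in B}y_u(\ell)\ge q(u)$. Over the choice of $B$, this sum has mean at most $\rho b\,q(u)$ and variance at most $bM_u/4$. When $q(u)\ge\mu/2$, Chebyshev's inequality therefore gives
$$\Pr_B[(u,B)\text{ is deterred}]\le\frac{bM_u}{(1-\rho b)^2\mu^2}.\tag{3}$$

It remains to bound the average of $M_u$. Give each $u$ a label that attains $M_u$. For each $v$, draw a uniform $j$ and a uniform $w$ with $w_j=v$. If $w$ is light, select each $\xi$ with probability $Nx_{w,\xi}/b$, and give $v$ the label $\xi_j$. If nothing is selected, label $v$ arbitrarily. A random edge at $u$ is satisfied with probability at least $M_u/b$. Hence the average of $M_u$ is at most $b\gamma$.

Together with (2) and (3), this shows that the deterred users have total weight at most $\eta$. Every $x\in\alpha\Omega$ thus has harm at least $1-\eta>c(1-\rho)$, and an algorithm with ratio $c$ would distinguish the two cases. ∎

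### A.4 Proof of Proposition 2

Take a Set Cover instance with $m$ elements, $N$ sets and optimum $C$. Create a location for each set and one further location $0$. There are two kinds of user.

- Each set $l$ has an immobile user with utility $\frac12-\sigma_l$ and harm 1.
- Each element has a mobile user. At a set $l$ containing the element, this user has utility $1-\sigma_l$ and harm $1/m$. At location $0$, the user has utility $\frac34$ and harm $N$.

Leaving an optimal cover uninspected, and fully inspecting the other sets, gives harm $C+1$.

Conversely, any strategy of harm $h$ yields a cover of size at most $h$. If some user offends at location $0$, then $h\ge N$ and we take all the sets. Otherwise each mobile user picks a set with $\sigma_l\le\frac14$. These sets form a cover, and the immobile user offends at each of them.

A $c$-approximation of the harm therefore gives a cover of size at most $2cC$. Set Cover is NP-hard to approximate within any constant factor [26]. ∎

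### A.5 Proof of Theorem 4

**The bound.** The expected harm at an equilibrium is $W=\sum_aw_a$. Fix $z\in\Omega$. An offense $a$ that user $i$ commits with positive probability has nonnegative utility under $x$. If $z(a)<x(a)$, strict monotonicity makes it profitable under $z$. The argument of Lemma 1 then gives
$$W\le\sum_if_i(z)+\sum_{a:\,w_a>0}w_a\frac{z(a)}{x(a)}.$$
The deployment $\alpha z$ earns no more than $x$ does, and $x$ earns $W$. So the last sum is at most $W/\alpha$. Rearranging and taking the infimum over $z$ proves the bound.

**Existence.** Fix $\eta>0$. Given $(x,y)$, compute the weights $w_a$. Map $(x,y)$ to the pairs $(x',y')$ in which $y'$ is a profile of best responses to $x$, and $x'$ is the unique maximizer over $z\in\alpha\Omega$ of
$$\sum_aw_a\ln z(a)+\eta\sum_l\ln z_l .$$
The weights are bounded and continuous in $(x,y)$. Hence this maximizer stays in a compact subset of the positive orthant and is continuous in $(x,y)$. The best responses form an upper hemicontinuous correspondence with nonempty compact convex values. Kakutani's theorem gives a fixed point, whose optimality condition implies
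$$\sum_aw_a\frac{z(a)}{x(a)}\le\sum_aw_a+\eta n\qquad\text{for all }z\in\alpha\Omega .$$

Let $\eta\to0$ along a sequence for which the fixed points converge. By continuity, the users still best respond in the limit. Taking $z$ strictly positive shows that $x(a)>0$ whenever the limiting weight $w_a$ is positive. Dropping the other terms, which are nonnegative, gives $\sum_{a:\,w_a>0}w_a\,z(a)/x(a)\le\sum_aw_a$ for every $z\in\alpha\Omega$, with equality at $z=x$. So the limit is an equilibrium. ∎
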